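# SMALL-TO-LARGE CERTIFICATES AND TIME-UNIFORM μP LIMITS FOR STABLY TRAINED SMOOTH DEEP NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maximal Update Parameterization (μP) is used to predict the training of a wide network from a narrow proxy. For deep nonlinear networks, existing guarantees fix the number of steps and do not tell whether a given proxy is wide enough. We address both issues for multilayer perceptrons of any fixed depth whose activation has three bounded derivatives.

First, we give a test that runs entirely at the proxy width. Outside an event of small probability, passing it implies that a given wider network reproduces the proxy's outputs within an error returned by the test. If the objective has a nondegenerate minimum, one further check extends this guarantee to all later times.

Second, we study full-batch training with such an objective, including label-smoothed cross-entropy on finite data, assuming that the infinite-width run has summable residuals and bounded kernels. If its endpoint is linearly stable, width-$m$ outputs converge to their limit uniformly over all time. Under a tail condition on the limiting neurons, the rate is $m^{-1/2+o(1)}$. If the endpoint is hyperbolic and unstable, uniform convergence fails, for analytic objectives, analytic activations vanishing at zero, and at least two hidden layers. The upper bounds carry over to KL-regularized domain weights.

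## 1 Introduction

Hyperparameters and data mixtures for large models are routinely chosen by training small ones (Yang et al., 2021; Xie et al., 2023; Khaddaj et al., 2025). The usual justification is that, under μP, all widths approximate one infinite-width training run (Yang & Hu, 2021). That theorem fixes the number of steps before taking the width to infinity. In practice there is one proxy, of one width, and it is trained for a long time.

Anonymous (2026) quantified the approximation for scalar-input networks: linear with two or three layers, and quadratic with two. Their bound is $\widetilde O(m^{-1/2})$ at each fixed horizon $T$, with a logarithmic exponent that grows like $7^T$. They also gave two contrasting two-layer linear examples. In one, the error is amplified by $3^T$. In the other, with label-smoothed cross-entropy and a single data direction, it stays $O(m^{-1/2})$ forever. Their work leaves two questions. When does a time-uniform guarantee hold for general networks and data? And how can one know that a particular proxy is wide enough?

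We study both questions for deep networks with smooth activations such as tanh, GELU and SiLU. The main device is a *replay*: a freshly initialized network trained with residuals recorded from another run, with its activations and backpropagated signals clipped. Our contributions are as follows.

- **A small-to-large certificate** (Theorem 4.1). One training run and one replay, both at width $m$, define a test. If it passes, it bounds the error at any given width $M\ge m$. Nothing is assumed about the wide network or the limit. The finite-horizon bound is free of the input dimension and logarithmic in the sample size. For objectives with a nondegenerate minimum, a check at the last step covers all later times.
- **A stability dichotomy** (Theorem 4.2). For such objectives, suppose the infinite-width run has summable residuals and bounded kernels. A linearly stable endpoint gives convergence uniformly in time. Under a tail condition, the rate is $m^{-1/2+o(1)}$ and the test certifies this rate. A hyperbolic unstable endpoint gives an error of order one, for analytic models with $\sigma(0)=0$ and at least two hidden layers.
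- **Domain reweighting** (Corollary 6.1). Under the same conditions, the upper bounds hold for adaptive domain weights.

## 2 Related Work

**Maximal Update Parameterization.** The μP limit comes from the Tensor Program master theorem (Yang, 2020; Yang & Hu, 2021). Bordelon & Pehlevan (2023) compute finite-width corrections perturbatively. Rigorous fixed-horizon rates are known for three-layer linear networks (Chizat et al., 2024) and for the models of Anonymous (2026). Wen et al. (2026) prove a central limit theorem covering deep polynomial networks, and the preprint *Maximal-update limits* (2026) couples μP training to independent neuron histories. Both fix the horizon. For general first-order methods, Reeves (2025) gives coupling bounds that are exponential in the number of steps.

**Hyperparameter Transfer and Small-to-Large Generalization.** Ghosh et al. (2025) and Wen et al. (2026) relate the benefit of transfer to convergence rates in width. The latter treat growing horizons in sketched linear regression. We know of no earlier guarantee for deep nonlinear networks whose hypotheses are checked on the proxy alone. Validating a trajectory from a computed approximation is classical in numerical dynamics (Sauer & Yorke, 1991). Here the validated system has a larger dimension than the computed one.

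**Long-Time Learning Dynamics.** The closest time-uniform result is that of Glasgow & Bruna (2026), for one hidden layer with integrable residuals. They allow infinite data and degenerate kernels, which our all-time results do not. Chen et al. (2020) and Pham & Nguyen (2021) study long-time fluctuations of mean-field networks after sending the width to infinity. Our local convergence lemma is the standard argument from lazy training (Chizat et al., 2019), applied at the end of training. Escape from sharp minima follows ideas of Lee et al. (2016), Lewkowycz et al. (2020) and Ahn et al. (2022). Appendix A summarizes the comparison.

## 3 Preliminaries and Notations

**Computation Model.** Fix $L\ge1$ hidden layers and $\sigma\in C^3$ with $\sigma',\sigma'',\sigma'''$ bounded. On $\mathbb R^m$ we use $\langle y,y'\rangle=m^{-1}\sum_\alpha y_\alpha y'_\alpha$ and its norm $\|\cdot\|$. Euclidean norms are written $|\cdot|$.

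An index $i\in[N]$ specifies an input $\xi_i\in\mathbb R^d$ with $|\xi_i|\le1$, and an output coordinate $o_i$. A multiclass example uses one index per class. The forward and backward passes are

$$
\begin{aligned}
&h_i^1=U\xi_i, && x_i^\ell=\sigma(h_i^\ell), && h_i^\ell=W^\ell x_i^{\ell-1}, && g_i=\langle v_{o_i},x_i^L\rangle,\\
&b_i^L=v_{o_i}, && q_i^\ell=\sigma'(h_i^\ell)\odot b_i^\ell, && b_i^{\ell-1}=W^{\ell\top}q_i^\ell .
\end{aligned}\tag{1}
$$

We adopt the following conventions.

1. At initialization, all entries are independent. Those of $U$ and $v_o$ are $\mathcal N(0,1)$, and those of $W^2,\dots,W^L$ are $\mathcal N(0,1/m)$.
2. Parameters carry the norm $\|\theta\|^2=m^{-1}\|U\|_F^2+\sum_\ell\|W^\ell\|_F^2+\sum_o\|v_o\|^2$. In this metric, $\nabla g_i$ has blocks $q_i^1\xi_i^\top$, $m^{-1}q_i^\ell x_i^{\ell-1\top}$ and $x_i^L$. These include the μP learning-rate multipliers. The kernel is $K_{ij}=\langle\nabla g_i,\nabla g_j\rangle$.
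3. Given convex $C^3$ objectives $\mathcal R_t:\mathbb R^N\to\mathbb R$, training is
$$\theta_{t+1}=\theta_t-\eta\sum_i\partial_i\mathcal R_t(g(\theta_t))\,\nabla g_i(\theta_t).$$
Dependence on $t$ allows a fixed minibatch order or schedule. Test points are indices on which the objective does not depend. We write $g_t^{(m)}=g(\theta_t)$.
4. Unless stated otherwise, $C,c>0$ depend only on $L$ and $\sigma$, while $C_*$ may also depend on the objective and $\eta$.

**Infinite-width limit.** We use the master theorem (Yang, 2020; Yang & Hu, 2021) in the following form. Consider a fixed finite program built from the initial vectors, multiplication by $W_0^\ell$ and $W_0^{\ell\top}$, pseudo-Lipschitz coordinatewise maps, and coordinate averages. Then every pseudo-Lipschitz coordinate average converges almost surely to its expectation under a limiting law. This applies to any fixed number of training steps. Bars denote limits: $\bar g_t$ and $\bar K_t$ are deterministic, while $\bar x^\ell_{t,i}$ and $\bar b^\ell_{t,i}$ are random variables.

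**Nondegenerate minima.** An objective $\mathcal R$ has a *nondegenerate minimum* if it depends only on the orthogonal projection of $g$ onto a subspace $\mathcal V$, and has a minimizer $g_*$ at which $H=\nabla^2\mathcal R(g_*)$ is positive definite on $\mathcal V$. Square loss qualifies. So does label-smoothed cross-entropy, with $\mathcal V$ the centered training logits. Define

$$\zeta(g)=H^{1/2}(g-g_*),\qquad \Omega(K)=\big(I-\eta H^{1/2}KH^{1/2}\big)\big|_{\mathcal V}.$$

Thus $\Omega(K)$ is the linearized update of $\zeta$.

**Clipped replay.** For $B\ge1$, let $\mathrm{cl}(s)=s$ when $|s|\le B$, and $\mathrm{cl}(s)=\operatorname{sign}(s)(B+\tanh(|s|-B))$ otherwise. Put $\mathrm{ex}(s)=s-\mathrm{cl}(s)$. Both maps are $C^2$ and 1-Lipschitz. The *clipped pass* is (1) with

$$x=\mathrm{cl}(\sigma(h)),\qquad q=\sigma'(h)\odot\mathrm{cl}(b),\qquad g_i=\langle\mathrm{cl}(v_{o_i}),x_i^L\rangle .$$

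Let $G_i(\theta)$ be the gradient formula evaluated on these vectors. The clipped kernel is $\langle G_i,G_j\rangle$. The *excess* of a pass, exact or clipped, is the largest of the norms $\|\mathrm{ex}(\sigma(h_i^\ell))\|$ and $\|\mathrm{ex}(b_i^\ell)\|$.

Given $p_0,\dots,p_T\in\mathbb R^N$, set $\chi_t=\nabla\mathcal R_t(p_t)$. The *replay* of $p$ starts from a μP initialization and follows

$$\tilde\theta_{t+1}=\tilde\theta_t-\eta\sum_i\chi_{t,i}\,G_i(\tilde\theta_t).\tag{2}$$

Clipping occurs only in the replay. The networks being compared are trained without it.

## 4 Theoretical Results for Time-Uniform μP

We first state the certificate, and then identify when a time-uniform guarantee holds.

> **Algorithm 1** Replay test
>
> 1. **Input:** width $m$, horizon $T$, clipping level $B$, failure probability $\delta\in(0,1)$.
> 2. Train a width-$m$ proxy and record its outputs $p_0,\dots,p_T$.
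> 3. Run the replay (2) at width $m$ from a fresh initialization.
> 4. Record its clipped outputs $\hat g_t$, its clipped kernels $\hat K_t$, and its largest excess $\hat\tau$ over $t\le T$.
> 5. **Output:** $\varepsilon$ and $\Lambda$ from (3).

Let $\beta$ bound both $\|\nabla^2\mathcal R_t\|_{\infty\to1}$ and the Lipschitz constant of this Hessian with respect to $\|\cdot\|_\infty$, on the unit $\ell^\infty$ balls around the $p_t$. For averaged square loss or cross-entropy, $\beta$ can be an absolute constant. Set

$$r_t=\eta\|\chi_t\|_1,\qquad \kappa_t=\max\big\{1,\ \eta\lambda_{\max}\big(\hat K_t\nabla^2\mathcal R_t(p_t)\big)-1\big\},\qquad D=2+B+\eta\beta+\sum_{t<T}r_t,$$

$$
\varepsilon=\max_{t\le T}\|\hat g_t-p_t\|_\infty+\hat\tau+\sqrt{\frac{\log(2N(T+1)/\delta)}{m}},\qquad
\Lambda=(T+1)\Big[D\prod_{t<T}\big(\kappa_t+D^Cr_t\big)\Big]^C.\tag{3}
$$

**Theorem 4.1** (Small-to-large certificate). *There are constants $C$ and $C_*$ with the following property. Fix $M\ge m$. Let $p$ and $B$ be deterministic, or independent of the initializations of the replay and of the width-$M$ network. With probability at least $1-\delta$, both implications below hold.*

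1. *If $\Lambda^2\varepsilon\le1$, then $\max_{t\le T}\|g_t^{(M)}-p_t\|_\infty\le\Lambda\varepsilon$.*
2. *Suppose $\mathcal R_t=\mathcal R$ has a nondegenerate minimum. Put*
$$\gamma=1-\|\Omega(\hat K_T)\|_{\rm op},\qquad \varepsilon'=C_*D^C\big(\Lambda\varepsilon+|\zeta(p_T)|\big).$$
*If $\Lambda^2\varepsilon\le1$, $\gamma>0$ and $\varepsilon'\le\gamma^2$, then the width-$M$ network converges to a global minimizer, and $\sup_{t\ge T}\|g_t^{(M)}-p_T\|_\infty\le\varepsilon'/\gamma$.*

**Remark.** Every condition is evaluated at width $m$, and no bound depends on $M$. A step below the stability threshold has $\kappa_t=1$, so its factor in the product tends to one as the residual vanishes.

**Stability decides time-uniformity.** Now let $\mathcal R_t=\mathcal R$ have a nondegenerate minimum, and fix the data and any $\eta>0$. We say that *the limit fits the data* if

$$\sum_t\|\nabla\mathcal R(\bar g_t)\|_1<\infty\qquad\text{and}\qquad\sup_t\|\bar K_t\|_{\rm op}<\infty .$$

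In that case $\bar K_t$ converges to some $\bar K_\infty$ (Lemma E.1). The *tail condition* is that, for some $\nu>0$,

$$\sup_{t,i,\ell}\ \mathbb E\big[\exp(|\bar x^\ell_{t,i}|^\nu)+\exp(|\bar b^\ell_{t,i}|^\nu)\big]<\infty.\tag{4}$$

**Theorem 4.2** (Stability dichotomy). *Suppose the limit fits the data. Write $\Omega=\Omega(\bar K_\infty)$ and $\mathcal E_m=\sup_{t\ge0}\|g_t^{(m)}-\bar g_t\|_\infty$. The constants $C_1,c_1>0$ below depend on the problem but not on $m$.*

1. *If $\|\Omega\|_{\rm op}<1$, then $\mathcal E_m\to0$ in probability.*
2. *If (4) also holds, then for all large $m$, with probability at least $1-1/m$,*
$$\mathcal E_m\le m^{-1/2}\exp\big(C_1(\log\log m)^2\big).$$
*Moreover, for suitable $T=O(\log m)$, $B=O((\log m)^{1/\nu})$ and $\delta=1/m$, Algorithm 1 passes both tests of Theorem 4.1 with probability $1-O(1/m)$. The errors it certifies obey a bound of the same form.*
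3. *Suppose $\|\Omega\|_{\rm op}>1$ and neither $1$ nor $-1$ is an eigenvalue of $\Omega$. If $L\ge2$, $\sigma(0)=0$, and $\sigma$ and $\mathcal R$ are real analytic, then $\mathbb P(\mathcal E_m\ge c_1)\to1$.*

**Remark.** The exponent $1/2$ is optimal, because the initial output $g_i$ is conditionally $\mathcal N(0,\|x_i^L\|^2/m)$. Only the endpoint must be stable. The run may move its features by a large amount and may exceed the stability threshold on the way.

**Proposition 4.3** (Sufficient conditions).

1. *If the limit fits the data and $L=1$, then (4) holds.*
2. *At any depth, (4) holds if $\eta\sum_t\|\nabla\mathcal R(\bar g_t)\|_1\le c$.*
3. *Suppose $\|\Omega(\bar K_0)\|_{\rm op}<1$ for square loss with zero labels, or for cross-entropy with uniform target distributions. Then all hypotheses of Theorem 4.2(2) hold for every choice of targets in a width-independent neighborhood of these.*

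**A minimizer is needed.** Without label smoothing, time-uniformity can fail at arbitrarily small learning rates. Take $L=1$, $\sigma(s)=s$, one unit training input $\xi$, $\mathcal R=\log(1+e^{-g})$ and $\eta\le1$. With $u_t=U_t\xi$ and $a_t=\eta/(1+e^{g_t})$,

$$v_t\pm u_t=(v_0\pm u_0)\prod_{s<t}(1\pm a_s).$$

If $\sum_ta_t$ were finite, then $g_t$ would be bounded and $a_t$ bounded below, a contradiction. So for a unit test input $\xi'\perp\xi$, the output $\langle v_t,U_0\xi'\rangle$ diverges almost surely at every width. Its infinite-width value is zero at every step.

## 5 Key Techniques and Proof Sketch

### 5.1 Key Challenges

Gaussian conditioning, the usual tool for Tensor Programs, inverts the Gram matrix of past features. That matrix degenerates as training converges. In addition, the Hessian of a deep network contains the diagonal term $\sigma''(h)\odot b$, which Euclidean norms do not control uniformly in width. A wide network also has rare neurons that the proxy lacks, and a certificate must bound their effect without observing them.

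### 5.2 Proof Sketch

The main estimate concerns replays.

**Proposition 5.1** (Replays concentrate). *Fix $p$ and $B$. Let $O^{(m)}$ be a clipped output, a clipped kernel entry, or one of the norms defining the excess, at a time $t\le T$ of the width-$m$ replay. It has a deterministic limit $O^\infty$. For $1\le u\le cm$, with probability at least $1-Ce^{-u}$,*

$$|O^{(m)}-O^\infty|\le\Big[D\prod_{t<T}(1+D^Cr_t)\Big]^C\sqrt{u/m}.$$

The bound has no separate dependence on $T$, $N$ or $d$. To prove it, we interpolate between one network of width $2m$ and two of width $m$. This splitting is due to Guerra & Toninelli (2002) for spin glasses. Golikov & Yang (2022) use a different interpolation to prove universality of Tensor Programs. In our setting, the leading terms of the derivative along the interpolation contain a factor that changes sign when the two halves are swapped. Such factors are small by the Poincaré inequality, and no Gram matrix is inverted.

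Since the excess also concentrates, the narrow replay bounds the total mass that clipping removes from the wide replay. This includes the mass on neurons too rare to appear at width $m$. The wide replay is therefore an approximate gradient descent trajectory with bounded signals. We compare it with the true trajectory, using convexity of the objective for the linear part of the error.

## 6 Cross-Width Stability of Domain Reweighting

Split the training examples into $n$ domains with average label-smoothed cross-entropies $\ell_1,\dots,\ell_n$. The KL-regularized reweighting scheme of Anonymous (2026) is gradient descent on $\mathcal R$, with domain weights $\pi$, where

$$\mathcal R(g)=\frac1\lambda\log\Big(\frac1n\sum_ke^{\lambda\ell_k(g)}\Big),\qquad \pi(g)=\operatorname{softmax}(\lambda\ell(g)).$$

**Corollary 6.1** (Domain weights over all time). *This objective has a nondegenerate minimum. Each error bound in Theorem 4.1, multiplied by $2\lambda$, holds for the domain weights. Under the hypotheses of Theorem 4.2(2), for large $m$ and each $M\ge m$, with probability at least $1-2/m$,*

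$$\sup_{t\ge0}\|\pi(g_t^{(m)})-\pi(g_t^{(M)})\|_\infty\le m^{-1/2+o(1)}.$$

*Proof.* The losses depend on disjoint logits, so they share a minimizer. The Hessian of $\mathcal R$ there is $\sum_k\pi_k\nabla^2\ell_k$, which is positive definite on centered logits. In $\ell^\infty$, each $\ell_k$ is 2-Lipschitz and softmax is 1-Lipschitz. For the last claim, apply Theorem 4.2(2) at both widths. □

## 7 Conclusion

For smooth deep networks, a narrow proxy can supply its own transfer guarantee. When infinite-width training fits the data and has a hyperbolic endpoint, linear stability of that endpoint decides whether the μP limit holds for all time, under the regularity assumptions of Theorem 4.2.

**Limitations.** We verify all hypotheses of Theorem 4.2(2) only in the regime of Proposition 4.3(3). We do not know whether (4) can be dropped. The constants in the test have not been evaluated and are likely to be very conservative at practical widths. ReLU, adaptive optimizers, and endpoints exactly at the stability threshold are not covered.

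## A Comparison with Prior Work

Table 1: Finite-width guarantees in the feature-learning regime.

| Work | Model | Horizon |
|---|---|---|
| Chizat et al. (2024) | Three-layer linear | Fixed |
| Anonymous (2026) | Shallow linear or quadratic | Fixed; all time in one linear example |
| Wen et al. (2026) | Deep polynomial | Fixed |
| Glasgow & Bruna (2026) | One hidden layer | All time, given integrable limiting residuals |
| Theorem 4.1 | Deep, smooth activation | All time, if both proxy tests pass |
| Theorem 4.2 | Deep, smooth activation | All time, if the limit fits the data stably |

## B Technical Lemmas

**Notation.** For $R\ge2$, call $\theta$ *$R$-bounded* if all $\|W^\ell\|_{\rm op}$, $\|U\xi_i\|$ and $\|v_{o_i}\|$ are at most $R$. By standard Gaussian bounds, each of these exceeds $3$ at initialization with probability at most $Ce^{-cm}$. We write $P$ for a quantity of the form $D^C$, and $Q$ for one of the form $[D\prod_{t<T}(1+D^Cr_t)]^C$. The exponents may increase from line to line.

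**Lemma B.1** (Comparing passes). *Let $\theta,\theta'$ be $R$-bounded, with $e=\|\theta-\theta'\|$.*

1. *Compare the exact pass at $\theta$ with the clipped pass at $\theta'$, and let $\tau$ be the excess of either one. Corresponding vectors, outputs and gradients differ by at most $R^CB(e+\tau)$.*
2. *Compare the two exact passes. Forward vectors differ by at most $R^Ce$. Gradients differ by at most*
$$R^C\Big(Be+\max_{i,\ell}\|\mathrm{ex}(b_i^\ell(\theta'))\|\Big).$$
*The same bound holds for the vectors $b_i^\ell$, with the maximum restricted to layers above $\ell$.*

*Proof.* All vectors have norm at most $R^C$, and $\|Wy-W'y'\|\le R\|y-y'\|+e\|y'\|$. Since $\mathrm{cl}$ is 1-Lipschitz,

$$\|y-\mathrm{cl}(y')\|\le\|y-y'\|+\min\{\|\mathrm{ex}(y)\|,\|\mathrm{ex}(y')\|\}.$$

Induction up the layers bounds the forward differences by $R^C(e+\tau)$ in part 1 and by $R^Ce$ in part 2. For the backward pass, induct down the layers using

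$$\|\sigma'(h)\odot b-\sigma'(h')\odot\mathrm{cl}(b')\|\le C\|b-\mathrm{cl}(b')\|+CB\|h-h'\|.$$

In part 2, add $C\|\mathrm{ex}(b')\|$ to restore the unclipped $b'$. Outputs and gradient blocks are linear or bilinear in these vectors. □

**Lemma B.2** (Dynamics near a minimum). *Let $\mathcal R$ have a nondegenerate minimum, and put $\zeta_t=\zeta(g(\theta_t))$. Let $R\ge1$. Suppose that all $\theta,\theta'$ in the ball of radius $\Delta$ around $\theta_T$ satisfy*

$$\|\nabla g_i(\theta)\|\le R,\qquad|\langle\nabla g_i(\theta),\nabla g_j(\theta')\rangle-K_{ij}|\le\omega.\tag{5}$$

*If $\theta_t$ is in the ball and $|\zeta_t|\le1$, then $\|\theta_{t+1}-\theta_t\|\le C_*R|\zeta_t|$. If $\theta_{t+1}$ is also in the ball, then*

$$|\zeta_{t+1}-\Omega(K)\zeta_t|\le C_*(\omega+R^2|\zeta_t|)|\zeta_t|.\tag{6}$$

*Suppose further that $\|\Omega(K)\|_{\rm op}\le1-\gamma$ with $\gamma>0$, that $C_*(\omega+R^2|\zeta_T|)\le\gamma/2$, and that $2C_*R|\zeta_T|\le\gamma\Delta$. Then for all $t\ge T$,*

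$$|\zeta_t|\le(1-\gamma/2)^{t-T}|\zeta_T|,\qquad\|\theta_t-\theta_T\|\le2C_*R|\zeta_T|/\gamma,$$

*and $\theta_t$ converges to a global minimizer.*

*Proof.* Take $C_*\ge1$. For $|\zeta|\le1$ we have $\nabla\mathcal R=H^{1/2}\zeta+O(|\zeta|^2)$, which bounds the step. Integrating along the step gives $g(\theta_{t+1})-g(\theta_t)=-\eta K'\nabla\mathcal R$, where $K'_{ij}$ is an average of the inner products in (5). This proves (6). The last claims follow by induction, summing a geometric series to stay in the ball. □

## C Proof of Proposition 5.1

**Setup.** Index passes by $j=(t,i)$, and put $\rho_j=\eta\chi_{t,i}$. Write $k\prec j$ if pass $k$ occurs at an earlier time. Unrolling (2) gives

$$
\begin{aligned}
h_j^1&=U_0\xi_j-\sum_{k\prec j}\rho_k(\xi_k^\top\xi_j)\,q_k^1, &
h_j^\ell&=W_0^\ell x_j^{\ell-1}-\sum_{k\prec j}\rho_k\langle x_k^{\ell-1},x_j^{\ell-1}\rangle q_k^\ell,\\
b_j^L&=v_{0,o_j}-\sum_{k\prec j}\rho_k\mathbf 1_{\{o_k=o_j\}}x_k^L, &
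b_j^{\ell-1}&=W_0^{\ell\top}q_j^\ell-\sum_{k\prec j}\rho_k\langle q_k^\ell,q_j^\ell\rangle x_k^{\ell-1}.
\end{aligned}\tag{7}
$$

Call the vectors $h_j^\ell,b_j^\ell$ *nodes*, and list them as $z_a$. Each $x$ or $q$ is a coordinatewise function of at most two nodes. This function and its first two derivatives are bounded by $P$.

If the equation for $z_a$ contains $W_0^\ell y$, we call $a$ a *forward* node of $W^\ell$. If it contains $W_0^{\ell\top}y$, we call it a *backward* node. In both cases we set $y_a=y$. Let $\mathcal G_R$ be the event $\max_\ell\|W_0^\ell\|_{\rm op}\le R$.

Let $F$ be the coordinate average of a $C^2$ function $\Psi\ge0$ of at most four nodes, where $\Psi(0)\le P$ and

$$|\nabla\Psi|+|\nabla^2\Psi|\le P\sqrt\Psi.\tag{8}$$

It suffices to prove the proposition for $\sqrt F$, for two reasons.

- Outputs and kernel entries are polynomials in inner products of bounded vectors $y,y'$. For these take $\Psi=yy'+P$, with $P$ large enough that $\Psi\ge1$.
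- For the excess take $\Psi=\mathrm{ex}(b)^2$ or $\mathrm{ex}(\sigma(h))^2$. Here (8) follows from $(\mathrm{ex}')^2\le3|\mathrm{ex}|$, which is the inequality $\tanh^4s\le3(s-\tanh s)$ for $s\ge0$.

By (8), $\sqrt F$ is $P$-Lipschitz in the nodes. By (7) and boundedness of $x$ and $q$, we have $\mathbb EF^2\le P$.

**Step 1: Sensitivity.** Let $A_{aa'}$ be the derivative of the right side of the equation for $z_a$ with respect to $z_{a'}$. On $\mathcal G_7$, for all values of the nodes, $\|A_{aa'}\|_{\rm op}\le A^+_{aa'}$. For $a$ in pass $j$, we may take

$$A^+_{aa'}=\begin{cases}P&\text{if $a'$ precedes $a$ in pass $j$},\\ P|\rho_k|&\text{if $a'$ belongs to a pass $k\prec j$},\\ 0&\text{otherwise.}\end{cases}$$

Both block matrices are strictly triangular. Put $J=(I-A)^{-1}$ and $J^+=(I-A^+)^{-1}$, so that $\|J_{aa'}\|_{\rm op}\le J^+_{aa'}$.

A pass has $2L$ nodes. Hence the largest row sum $S_t$ of $J^+$ at time $t$ satisfies $S_t\le P(1+\sum_{s<t}r_sS_s)$. The discrete Grönwall inequality gives

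$$\sum_{a'}J^+_{aa'}\le Q.\tag{9}$$

Adding forcing terms $f_a$ to the equations (7) changes $z_a$ by at most $\sum_{a'}J^+_{aa'}\|f_{a'}\|$.

**Step 2: Odd statistics are small.** Take width $n=2m$. Let $S=\operatorname{diag}(s_\alpha)$, with $s_\alpha=1$ on the first half of the coordinates and $s_\alpha=-1$ on the second. For $\vartheta\in[0,1]$, give entry $(\alpha,\alpha')$ of each $W_0^\ell$ the variance $(1+\vartheta s_\alpha s_{\alpha'})/n$.

Such a matrix can be written $\sqrt{1-\vartheta}\,W'+\sqrt\vartheta\,W''$. Here $W'$ is a width-$n$ initialization, and $W''$ is block diagonal with two width-$m$ initializations. Thus $\mathbb P(\mathcal G_5^c)\le Ce^{-cn}$. Write $\|X\|_{\mathcal G}=(\mathbb E\mathbf 1_{\mathcal G_6}X^2)^{1/2}$, using $\|X\|$ in place of $X$ for vectors.

Let $y,y'$ be any of the vectors $x,q$, and let $Y_a$ be the derivative of $y$ with respect to the forcing $f_a$. We claim that

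$$\|\langle y,Sy'\rangle\|_{\mathcal G}\le\frac Q{\sqrt n},\qquad\sum_a\big\|n^{-1}\operatorname{tr}(SY_a)\big\|_{\mathcal G}\le\frac Q{\sqrt n}.\tag{10}$$

Express the initialization through standard Gaussians. Let a dot denote differentiation along a Euclidean unit direction in these variables. Then $\|\dot W_0^\ell\|_F$, $\|\dot U_0\xi_i\|$ and $\|\dot v_{0,o}\|$ are at most $\sqrt{2/n}$. By (9), on $\mathcal G_7$ we have $\|\dot z_a\|\le Q/\sqrt n$, that is, $|\dot z_a|\le Q$. So $\langle y,Sy'\rangle$ has gradient at most $Q/\sqrt n$.

Each $A_{aa'}$ is a sum of three kinds of terms: an initial matrix times a diagonal matrix, an inner product times a diagonal matrix, and a rank-one matrix normalized by $1/n$. The derivative of each diagonal factor has Frobenius norm at most $Q$. The derivative of each inner product is at most $Q/\sqrt n$, and that of each rank-one factor has Frobenius norm at most $Q/\sqrt n$. Therefore $\|\dot A_{aa'}\|_F\le QA^+_{aa'}$.

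Since $\dot J=J\dot AJ$, (9) shows that $\|Y_a\|_{\rm op}+\|\dot Y_a\|_F\le w_a$ for deterministic numbers with $\sum_aw_a\le Q$. Hence $n^{-1}\operatorname{tr}(SY_a)$ is bounded by $w_a$ and has gradient at most $w_a/\sqrt n$.

Multiply each statistic in (10) by a 1-Lipschitz function of $\max_\ell\|W_0^\ell\|_{\rm op}$ that equals one on $\mathcal G_6$ and zero off $\mathcal G_7$. Swapping the two halves in every layer preserves the law and this cutoff, and it changes the sign of the statistic. The product therefore has mean zero. The Gaussian Poincaré inequality proves (10).

**Step 3: The interpolation derivative.** Let $\partial$ denote differentiation in $(W_0^\ell)_{\alpha\alpha'}$, and define

$$\mathcal D X=\frac1n\sum_{\ell,\alpha,\alpha'}s_\alpha s_{\alpha'}\,\partial^2X,\qquad\Gamma(X,X')=\frac1n\sum_{\ell,\alpha,\alpha'}s_\alpha s_{\alpha'}\,\partial X\,\partial X'.$$

We first bound $\Gamma$ on coordinates of nodes. Fix coordinate $\alpha$ of $z_a$, and let $u_{a'}$ be row $\alpha$ of $J_{aa'}$, viewed as a column. The gradient of this coordinate in $W_0^\ell$ is

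$$\sum_{a'\text{ forward}}u_{a'}y_{a'}^\top+\sum_{a'\text{ backward}}y_{a'}u_{a'}^\top,$$

with sums over the nodes of $W^\ell$. Take a second coordinate $z_{\tilde a,\alpha'}$, with corresponding vectors $\tilde u_{a''}$. In $\Gamma(z_{a,\alpha},z_{\tilde a,\alpha'})$, a pair $a',a''$ of the same type contributes

$$(u_{a'}^\top S\tilde u_{a''})\,\langle y_{a'},Sy_{a''}\rangle,$$

whose first factor is at most $J^+_{aa'}J^+_{\tilde aa''}$ in absolute value. A pair of opposite types contributes

$$n^{-1}\,(J_{aa'}Sy_{a''})_\alpha\,(y_{a'}^\top S\tilde u_{a''}).$$

The last factor is at most $P\sqrt n\,J^+_{\tilde aa''}$. The middle factor, as a vector in $\alpha$, has norm at most $PJ^+_{aa'}$. Summing with (9) and (10) gives

$$\Big\|\Big(\max_{\alpha'}|\Gamma(z_{a,\alpha},z_{\tilde a,\alpha'})|\Big)_{\alpha}\Big\|_{\mathcal G}\le\frac Q{\sqrt n}.\tag{11}$$

Now apply $\mathcal D$ to (7). The chain rule gives $\mathcal Dz_a=\sum_{a'}A_{aa'}\mathcal Dz_{a'}+f_a$, where $f_a$ has two parts.

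The first part contracts $\Gamma$ with second derivatives of the right side in the nodes. Its terms arise from the quantities in (11) by multiplication with bounded factors, averaging over coordinates, and possibly applying one initial matrix. Terms from pass $k$ carry the weight $|\rho_k|$. So this part has $\|\cdot\|_{\mathcal G}$ norm at most $Q/\sqrt n$.

The second part is the cross term between the initial matrix and $y=y_a$. It equals

$$\frac2n\sum_{a'\text{ of the same type as }a}SY_{a'}^\top Sy_{a'}\;+\;2\sum_{a'\text{ of the opposite type}}\frac{\operatorname{tr}(SY_{a'})}n\,Sy_{a'},$$

with sums over nodes of that matrix. The first sum is at most $Q/n$ in norm, and (10) controls the second. By (9), $\|\mathcal Dz_a\|_{\mathcal G}\le Q/\sqrt n$. With (8), (11) and Cauchy–Schwarz, we obtain

$$|\mathcal DF|\le\sqrt F\,Z,\qquad\|Z\|_{\mathcal G}\le Q/\sqrt n .$$

Choose a smooth cutoff $\varphi\in[0,1]$ that equals one on $\mathcal G_5$ and zero off $\mathcal G_6$, with first and second derivatives polynomial in $n$. Mollifying the indicator of $\mathcal G_{5.5}$ gives one. Gaussian integration by parts yields $\frac d{d\vartheta}\mathbb E\varphi F=\frac12\mathbb E\mathcal D(\varphi F)$. Terms that differentiate $\varphi$ vanish on $\mathcal G_5$, so

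$$\Big|\frac d{d\vartheta}\mathbb E\varphi F\Big|\le\frac Q{\sqrt n}(\mathbb E\varphi F)^{1/2}+Qe^{-cn}.$$

Thus $(\mathbb E\varphi F+1/n)^{1/2}$ has derivative at most $Q/\sqrt n$ in absolute value. Since $\mathbb EF^2\le P$, the cutoff can be removed. We conclude that $(\mathbb EF)^{1/2}$ changes by at most $Q/\sqrt n$ between $\vartheta=0$ and $\vartheta=1$.

**Step 4: Decoupling the halves.** At $\vartheta=1$, the halves interact only through the inner products in (7). Run two independent width-$m$ replays on the two blocks, and concatenate them.

An inner product over one half equals $\langle y,y'\rangle\pm\langle y,Sy'\rangle$. So the concatenation solves (7) with forcing terms of the form $-\sum_k\rho_k\langle y_k,Sy_j\rangle Sy_k'$. Here $\langle y_k,Sy_j\rangle$ is half the difference of two independent copies of a width-$m$ statistic. The Poincaré argument of Step 2 bounds its $\|\cdot\|_{\mathcal G}$ norm by $Q/\sqrt m$.

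By Step 1, the forcing changes $\sqrt F$ by at most $Q/\sqrt m$ in that norm. The complement of $\mathcal G_6$ is negligible as before. For the concatenation, $F$ is the mean of two copies of $F^{(m)}$. Together with Step 3, this gives

$$\big|(\mathbb EF^{(2m)})^{1/2}-(\mathbb EF^{(m)})^{1/2}\big|\le Q/\sqrt m.\tag{12}$$

**Step 5: Conclusion.** The master theorem applies to (7), so $F^{(m)}\to F^\infty$ almost surely. The bound $\mathbb EF^2\le P$ gives convergence of expectations. Summing (12) over the widths $2^km$ yields

$$\big|(\mathbb EF^{(m)})^{1/2}-\sqrt{F^\infty}\big|\le Q/\sqrt m .$$

On the convex set $\mathcal G_7$, the function $\sqrt{F^{(m)}}$ is $Q/\sqrt m$-Lipschitz in the standard Gaussians. Extend it to a nonnegative function with the same Lipschitz constant. The extension has standard deviation at most $Q/\sqrt m$, and agrees with $\sqrt{F^{(m)}}$ off an event of probability $Ce^{-cm}$. Its mean is therefore within $Q/\sqrt m$ of $(\mathbb EF^{(m)})^{1/2}$. Gaussian concentration completes the proof. □

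## D Proof of Theorem 4.1

Condition on $p$ and $B$. If $C$ in (3) is large, the test can pass only when $\log(2N(T+1)/\delta)$ is a sufficiently small multiple of $m$. We may assume this.

Let $\theta_t$ be the width-$M$ network, and let $\tilde\theta_t$ be the replay from the same initialization. Apply Proposition 5.1 at widths $m$ and $M$, with a union bound over at most $CN^2(T+1)$ observables. With probability at least $1-\delta$, the initialization $\theta_0$ is 3-bounded and the following hold for all $t\le T$, with $\varepsilon_1=Q\varepsilon$:

- The wide replay has excess at most $\varepsilon_1$.
- Its clipped outputs are within $\varepsilon_1$ of $p_t$.
- Its clipped kernel is within $\varepsilon_1$ of $\hat K_t$, entrywise.

Work on this event, and assume $\Lambda^2\varepsilon\le1$. The replay is $P$-bounded because $\|G_i\|\le P$.

**Part 1.** Put $e_t=\|\theta_t-\tilde\theta_t\|$ and $H_t=\nabla^2\mathcal R_t(p_t)$. Let $G$ be the linear map $\theta\mapsto(\langle G_i(\tilde\theta_t),\theta\rangle)_i$. Suppose $e_t^2\le\varepsilon_1$.

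By Lemma B.1(1), $\|\nabla g_i-G_i(\tilde\theta_t)\|\le P(e_t+\varepsilon_1)$ along the segment from $\tilde\theta_t$ to $\theta_t$. Integrating gives

$$\|g(\theta_t)-p_t-G(\theta_t-\tilde\theta_t)\|_\infty\le P(e_t^2+\varepsilon_1),\qquad\|g(\theta_t)-p_t\|_\infty\le P(e_t+\varepsilon_1)\le1.\tag{13}$$

Subtract the two updates. In the true update, replacing $\nabla g_i(\theta_t)$ by $G_i(\tilde\theta_t)$ costs at most $P(e_t+\varepsilon_1)(r_t+e_t+\varepsilon_1)$. Expanding $\nabla\mathcal R_t$ around $p_t$ and using (13) then gives

$$e_{t+1}\le\|I-\eta G^*H_tG\|_{\rm op}\,e_t+Pr_te_t+P(e_t^2+\varepsilon_1).$$

The operator $G^*H_tG$ is positive semidefinite, and has the same nonzero eigenvalues as $H_t^{1/2}GG^*H_t^{1/2}$. The matrix $GG^*$ is the clipped kernel, and $\|H_t^{1/2}u\|_1^2\le\beta|u|^2$. So the operator norm above is at most $\kappa_t+\eta\beta\varepsilon_1$. Hence

$$e_{t+1}\le(\kappa_t+Pr_t)e_t+P\varepsilon_1 .$$

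Starting from $e_0=0$, we obtain

$$e_t\le TP\varepsilon_1\prod_{s<T}(\kappa_s+Pr_s).$$

For $C$ large in (3), the condition $\Lambda^2\varepsilon\le1$ makes the square of this bound at most $\varepsilon_1$, which closes the induction. For such $C$, both $e_t$ and the second bound in (13) are at most $\Lambda\varepsilon$.

**Part 2.** By Lemma B.1(1), condition (5) holds around $\theta_T$ for every $\Delta\le1$, with $K=\hat K_T$, $R=P$ and $\omega=P(\Delta+\Lambda\varepsilon)$. Also $|\zeta_T|\le|\zeta(p_T)|+C_*\Lambda\varepsilon$.

Take $\Delta=\gamma/(8C_*P)$, with $C_*$ from Lemma B.2. For large enough constants in $\varepsilon'$, the condition $\varepsilon'\le\gamma^2$ implies the remaining hypotheses of that lemma. So $\theta_t$ converges to a global minimizer, and the outputs move by at most $2C_*R^2|\zeta_T|/\gamma$ after time $T$. Adding the error from part 1 proves the claim. □

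## E Proof of Theorem 4.2

In this appendix, constants may depend on the whole problem, but not on the width. Since $\mathcal R$ is convex with a nondegenerate minimum, $\nabla\mathcal R(\bar g_t)\to0$ implies $\zeta(\bar g_t)\to0$.

**Lemma E.1** (A width-independent neighborhood). *Suppose the limit fits the data. Then $\bar K_t$ converges. Moreover, there is $R$ such that for each $\omega>0$ there is $\Delta>0$ with the following property. For every large fixed $T$, condition (5) holds with $K=\bar K_\infty$, with probability tending to one as $m\to\infty$.*

*Proof.* The limiting length of step $t$ is at most $\eta\|\nabla\mathcal R(\bar g_t)\|_1\max_i\bar K_{t,ii}^{1/2}$, which is summable. So there is one $R_0$ such that each $\theta_t$ is $R_0$-bounded with probability tending to one.

Call a family $y_t$ *Cauchy* if $\limsup_m\|y_t-y_s\|\to0$ as $s,t\to\infty$. The parameters are Cauchy, hence so are the forward vectors and $b^L$. If $b^\ell$ is Cauchy, then

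$$\lim_{B\to\infty}\ \sup_t\ \lim_m\|\mathrm{ex}(b_t^\ell)\|=0.\tag{14}$$

Indeed, this holds for each fixed $t$, and $\mathrm{ex}$ is 1-Lipschitz. By Lemma B.1(2), (14) for all layers above a given one makes that layer Cauchy. Downward induction gives (14) for every layer. The gradients are then Cauchy, so $\bar K_t$ converges.

Finally, apply Lemma B.1(2) around $\theta_T$. Choose $B$ large by (14), then $\Delta$ small, then $T$ large. □

**Part 1.** Choose $\omega$ small relative to the spectral gap of $\Omega$. For large fixed $T$, Lemmas E.1 and B.2 apply with probability tending to one. After time $T$, the residual then decays geometrically, and the outputs move by at most $C|\zeta_T|$.

Letting $m\to\infty$ at fixed $t$ gives the same bounds for $\bar g_t$. In particular,

$$|\zeta(\bar g_t)|+\sup_{s\ge t}\|\bar g_s-\bar g_t\|_\infty\le Ce^{-ct}.\tag{15}$$

The master theorem handles $t\le T$. Thus $\mathcal E_m\le C|\zeta(\bar g_T)|+o_{\mathbb P}(1)$. Let $T\to\infty$.

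**Part 2.** Call a quantity *small* if it is at most $m^{-1/2}\exp(C(\log\log m)^2)$ for some $C$. By (15) and (4), we can choose $T=O(\log m)$ and $B=O((\log m)^{1/\nu})$ so that the left side of (15) at time $T$, and the limiting excess of every exact pass, are at most $1/m$.

Let $p$ be any deterministic sequence with $\max_{t\le T}\|p_t-\bar g_t\|_\infty$ small. Then $r_t$ is at most $Ce^{-ct}$ plus a small term, and $D\le(\log m)^C$. Since $\sum_t\log(1+D^Ce^{-ct})\le C(\log D)^2$, we get

$$Q\le\exp\big(C(\log\log m)^2\big).\tag{16}$$

We next locate the limit of the replay of $p$. Keep $p,T,B$ fixed, and compare exact training with the replay at an auxiliary width $M\to\infty$, from the same initialization. Let $e_t$ be their distance, and let $\tau_t$ be the excess of the exact pass. Lemma B.1(1) gives

$$e_{t+1}\le e_t+Pr_t(e_t+\tau_t)+P\|g_t^{(M)}-p_t\|_\infty .$$

By the master theorem and (16), $\limsup_Me_t$ is small. By Lemma B.1(1) again, the limiting replay has small excess, and its outputs and kernels differ from $\bar g_t$ and $\bar K_t$ by small amounts. Proposition 5.1 gives the same conclusions for the width-$m$ replay, with probability at least $1-1/(2m)$.

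Since $\eta\lambda_{\max}(\bar K_\infty H)<2$, we have $\kappa_t=1$ beyond a fixed time, and $\kappa_t$ is bounded before it. So $\Lambda$ satisfies (16). For $\delta$ of order $1/m$, the quantities $\varepsilon$ and $\varepsilon'$ are small, and $\gamma$ is bounded below. Both tests of Theorem 4.1 therefore pass for large $m$, and certify small errors.

Take $p=\bar g$, target width $m$ and $\delta=1/(2m)$. Theorem 4.1 and (15) give the bound on $\mathcal E_m$. That bound shows that the proxy outputs in Algorithm 1 are an admissible $p$ with probability at least $1-1/m$. Conditioning on them proves the remaining claim.

**Part 3.** We first show that, at any width, training almost surely does not converge to an unstable fixed point.

The update map $\Phi$ is analytic. Since $\sigma(0)=0$ and $L\ge2$, we have $g(\theta)=O(\|\theta\|^3)$ near zero, so $\Phi'(0)=I$. Thus $\det\Phi'$ vanishes only on a null set, and preimages of null sets under $\Phi$ are null.

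Consider a fixed point where the symmetric operator $\Phi'$ has an eigenvalue of modulus greater than one. Take two orbits that stay in a small ball around it. If the expanding component of their difference dominates the other component, it continues to dominate and grows geometrically. So the points whose orbits stay in the ball meet each translate of the expanding subspace at most once. They form a null set. Cover all such fixed points by the interiors of countably many of these balls, and take preimages under the iterates of $\Phi$. This proves the claim.

Now split $\zeta=\zeta^s+\zeta^u$ along the contracting and expanding subspaces of $\Omega$. For some $\gamma\in(0,1)$,

$$|\Omega\zeta^s|\le(1-\gamma)|\zeta^s|,\qquad|\Omega\zeta^u|\ge(1+\gamma)|\zeta^u|.$$

Choose $\omega$ and $c_0>0$ so that the right side of (6) is at most $\gamma|\zeta_t|/4$ when $|\zeta_t|\le c_0$. Take $\Delta$ from Lemma E.1, and put $n_t=\max\{|\zeta_t^s|,|\zeta_t^u|\}$.

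While (6) applies and $|\zeta_t|\le c_0$, the cone $|\zeta^u|\ge|\zeta^s|$ is invariant, and inside it $n_{t+1}\ge(1+\gamma/2)n_t$. Between consecutive times outside it, $n_{t+1}\le(1-\gamma/2)n_t$. Hence $\sum_t|\zeta_t|\le Cc_0/\gamma$ over any such time interval. After decreasing $c_0$, the iterates cannot leave the ball of radius $\Delta$ before $|\zeta_t|$ exceeds $c_0$.

Fix $T$ large enough that Lemma E.1 applies and $|\zeta(\bar g_t)|\le c_0/2$ for all $t\ge T$. Work on the event of that lemma, and suppose $|\zeta_t|\le c_0$ for all $t\ge T$. Then $\theta_t$ converges to a global minimizer in the ball. Its kernel is within $\omega$ of $\bar K_\infty$, so for small $\omega$ the derivative $\Phi'$ there has an eigSince $\Omega\preceq I$, its expanding eigenvalues lie below $-1$, and the same then holds for $\Phi'$ at this minimizer. Convergence to such a point has probability zero. So, with probability tending to one, $|\zeta_t-\zeta(\bar g_t)|>c_0/2$ for some $t$. This gives $\mathcal E_m\ge c_1$. □

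## F Proof of Proposition 4.3

We omit bars. Put $\rho_j=\eta\,\partial_i\mathcal R(\bar g_t)$ for $j=(t,i)$, and $S=\sum_j|\rho_j|$. The master theorem describes the limiting neuron in layer $\ell$ by

$$h_j^\ell=u_j^\ell+\sum_{k\prec j}A^\ell_{jk}q_k^\ell,\qquad b_j^\ell=w_j^\ell+\sum_{k\prec j\text{ or }k=j}E^\ell_{jk}x_k^\ell.\tag{17}$$

Here $u^\ell$ and $w^\ell$ are centered Gaussian processes, with covariances $\mathbb E[x_j^{\ell-1}x_k^{\ell-1}]$ and $\mathbb E[q_j^{\ell+1}q_k^{\ell+1}]$. The coefficients are

$$A^{\ell+1}_{jk}=\mathbb E\frac{\partial x_j^\ell}{\partial w_k^\ell}-\rho_k\mathbb E[x_j^\ell x_k^\ell],\qquad E^{\ell-1}_{jk}=\mathbb E\frac{\partial q_j^\ell}{\partial u_k^\ell}-\mathbf 1_{\{k\prec j\}}\rho_k\mathbb E[q_j^\ell q_k^\ell].$$

Derivatives are taken through (17) with the coefficients held fixed (Yang, 2020; Yang & Hu, 2021). At the boundary layers, $u^1$ and $w^L$ are the initial input and readout Gaussians, $A^1_{jk}=-\rho_k\xi_k^\top\xi_j$, and $E^L_{jk}=-\rho_k\mathbf 1_{\{k\prec j,\ o_k=o_j\}}$.

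**Part 1.** For $L=1$, Grönwall's inequality applied to (17) bounds $|h_j|+|b_j|$ by $Ce^{CS}(1+Z)$, where $Z$ is the largest modulus of finitely many Gaussians. This gives (4) with $\nu=1$.

**Part 2.** If $S$ is small, the limiting path length is at most $CS\le1$. All second moments above are then at most $C$. We show, by induction in the order of computation, that

$$|A^\ell_{jk}|\le\alpha_\ell|\rho_k|,\qquad\sum_k|E^\ell_{jk}|\le\alpha'_\ell,\qquad\text{where }\alpha_\ell=C_2^\ell,\quad\alpha'_\ell=C_2^{L+1-\ell}.\tag{18}$$

We take $C_2$ large, and then $S$ so small that $\alpha_\ell\alpha'_\ell S$ is small. The boundary coefficients satisfy (18). Suppose the coefficients already used in layer $\ell$ satisfy it, and drop the layer index. In the sub-Gaussian norm, (17) gives

$$\|h_j\|_{\psi_2}\le C+C\alpha S\max_{k\prec j}\|b_k\|_{\psi_2},\qquad\|b_j\|_{\psi_2}\le C\alpha'\Big(1+\max_{k\prec j\text{ or }k=j}\|h_k\|_{\psi_2}\Big).$$

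Hence $\|h_j\|_{\psi_2}\le C$ and $\|b_j\|_{\psi_2}\le C\alpha'$.

Differentiate (17) along a perturbation $(\dot u,\dot w)$, and use $|\dot q_k|\le C(|b_k||\dot h_k|+|\dot b_k|)$. Grönwall's inequality bounds $|\dot h|$, up to the time of pass $j$, by

$$\Big(\max_k|\dot u_k|+C\alpha\sum_k|\rho_k||\dot w_k|\Big)Y,\qquad Y=\exp\Big(C\alpha\sum_{k\prec j}|\rho_k|(|b_k|+\alpha')\Big).$$

The exponent has sub-Gaussian norm at most $C\alpha\alpha'S$, so $\mathbb EY^2\le4$. It follows that

$$\mathbb E\Big|\frac{\partial x_j}{\partial w_k}\Big|\le C\alpha|\rho_k|,\qquad\mathbb E\sum_k\Big|\frac{\partial q_j}{\partial u_k}\Big|\le C\,\mathbb E[(|b_j|+\alpha')Y]\le C\alpha'.$$

The constant $C$ does not depend on $C_2$. For $C_2$ large, these bounds give (18) for the newly computed coefficients in the adjacent layers. The induction closes, and the sub-Gaussian bounds give (4) with $\nu=1$.

**Part 3.** By Lemma B.1(2), for any $\omega>0$, condition (5) holds at $T=0$ with $K=\bar K_0$, with probability tending to one. The radius $\Delta$ does not depend on the targets. Near the stated targets, $C_*$ stays bounded and the spectral gap persists. Also $\bar g_0=0$, so $|\zeta(\bar g_0)|$ is as small as we wish.

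Apply Lemma B.2 and let $m\to\infty$. This gives $S\le C_*|\zeta(0)|/\gamma$, and keeps every $\bar K_t$ within $\omega$ of $\bar K_0$. For small $\omega$, the limit therefore fits the data and has a stable endpoint. Part 2 gives (4). □
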